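\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Lib}{\mathcal{L}}
\newcommand{\n}{\mathfrak{n}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Numerical stability in finite terms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when an elementary function has a forward stable formula, that is, a forward stable program without loops that may call $\exp$, $\log$, $\arctan$, fixed powers, and the sine on bounded intervals. We use the standard model, in which each operation and each call commits an arbitrary relative error of size at most $u$. The function is assumed to be analytic on a compact interval and given locally by expressions whose subexpressions have Puiseux expansions. The answer is an explicit inequality between orders of vanishing. It holds for $(e^x-1)/x$, and it fails at $0$ for $e^x-1-x$ and $x-\sin x$. When it fails, formulas of bounded size do not exist even if they may depend on $u$ and the arithmetic is exact. Every function in our class gets a stable formula once Taylor remainders of $e^z$ and $\cos z+\sin z$ are added to the library, and we find the exact order that is needed. No finite set of functions from the class serves for all the others.
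\end{abstract}

\section{Introduction}
Much of the craft of numerical computing consists in choosing among equivalent expressions. Near $x=0$, one replaces $1-\cos x$ by $2\sin^2(x/2)$. A subtler example, usually credited to Kahan, concerns $(e^x-1)/x$. If $y\neq1$ is the computed value of $e^x$, then $(y-1)/\log y$ is accurate, because the errors in the numerator and the denominator cancel \cite[Section 1.14.1]{Higham}. For the next function in the sequence, $(e^x-1-x)/x^2$, which is needed in exponential integrators, the remedies in use are of another kind. They are truncated series or quadrature rules \cite{KT}, whose length grows with the precision. The same happens with the function $x-\sin x$ of Kepler's equation. Is there a formula for these functions that has been overlooked?

Beltr\'an, Noferini and Vannieuwenhoven \cite{BNV} proved that forward stable algorithms for amenable and compatible functions can be composed stably. Beltr\'an \cite{B} gave simple tests for these hypotheses in one variable, together with a table of elementary functions that can serve as building blocks. These results certify a given decomposition. They do not tell whether a function \emph{has} a stable formula, and they do not account for Kahan's, whose intermediate steps are ill conditioned.

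In this work we answer the existence question in the standard model, for analytic functions on a compact interval that are elementary in the sense of Definition \ref{def:elem}. To each such function we attach a positive integer, its \emph{depth}, which is read from series expansions. We prove the following.
\begin{enumerate}
\item The function has a forward stable formula in the standard library if and only if its depth is $1$. Near $0$, the depth of $e^x-1-x$ is $2$ and that of $x-\sin x$ is $3$.
\item In general, the depth is the least order of the Taylor remainders of $e^z$ and $\cos z+\sin z$ that must be added to the library. With a smaller order, the size of any accurate formula tends to infinity with the precision, even if the arithmetic is exact.
\item No finite library of such elementary functions gives stable formulas for all the others.
\end{enumerate}

The closest numerical work is that of Demmel, Dumitriu and Holtz \cite{DDH}, who study which polynomials can be evaluated accurately from a given set of polynomial operations, in the same error model. The system Herbie \cite{Herbie} searches heuristically for accurate rewritings and resorts to truncated series. Our construction is a form of iterative refinement, in the spirit of \cite{Skeel}. Our lower bound rests on the method of Ax \cite{Ax}, which Kirby \cite{Kirby} used to construct derivations of exponential fields. A related use of Ax's theorem is due to Jones, Kirby, Le Gal and Servi \cite{JKLS}. They show that the germ of $(e^z-1)/z$ at $0$ cannot be obtained from $\exp$ and polynomials by composition, differentiation, Schwarz reflection and implicit functions. That is a statement about exact analytic operations, and it does not decide stability, as Kahan's formula shows.

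Our negative results concern the model and the libraries described below. They say nothing about programs that exploit the bit patterns of rounded numbers, or that call the sine at unbounded arguments, a two-variable power function, or nonelementary functions such as $\Gamma$.

\subsection{Formulas and the error model}
A \emph{library} is a set of real functions of one variable. A \emph{formula} over a library is a finite tree. Each node reads the input, loads a real constant, applies one of $+,-,\times,/$ or a library function to earlier values, branches on the sign of an earlier value, or returns an earlier value. The \emph{size} of the formula is its number of nodes.

In a \emph{$u$-run}, the input, the constants other than $0$ and $1$, and the result of every operation and library call are multiplied by factors $1+\delta$, with $|\delta|\le u$ and $\delta$ otherwise arbitrary. This includes correctly rounded floating point computations with unbounded exponents. A $u$-run is \emph{ideal} if errors occur only in library calls.

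The \emph{standard library} $\Lib$ consists of $\exp$ and $\arctan$ on $\R$, of $\log$ and the powers $z^\alpha$ ($\alpha\in\R$) on $(0,\infty)$, and of the restrictions of $\sin$ to bounded intervals. For $k\ge1$, the library $\Lib_k$ contains in addition the functions
\[
E_k(z)=\sum_{j\ge k}\frac{z^j}{j!},\qquad T_k(z)=\operatorname{Re}E_k(iz)+\operatorname{Im}E_k(iz),\qquad -\tfrac12\le z\le\tfrac12 .
\]
These are the Taylor remainders of $e^z$ and $\cos z+\sin z$. In both series the first term is at least three times the sum of the moduli of the others. Hence $|E_k(z)|$ and $|T_k(z)|$ are comparable to $|z|^k$. For the same reason, a call to $\Lib_k$ can be simulated with relative error $O(u)$ over $\Lib_{k'}$ when $k'>k$, by adding the missing terms.

\subsection{The condition number and forward stability}
We follow \cite{B,BNV}. Let $\dist(x,y)=|\log(y/x)|$ if $xy>0$, let $\dist(0,0)=0$, and let the distance be infinite otherwise. Let $f\not\equiv0$ be real analytic on a neighborhood of a compact interval $J$. Put
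\[
\mu(f,x)=1+\left|\frac{xf'(x)}{f(x)}\right|,
\]
with $\mu(f,0)=1$, and $\mu(f,x)=\infty$ at the other zeros of $f$.

\begin{definition}
A formula is \emph{$C$-accurate at precision $u$} if, for every $x\in J$ with $Cu\mu(f,x)<1$, every $u$-run on $x$ is defined and returns a value $y$ such that
\[
\dist(y,f(x))\le Cu\mu(f,x).
\]
It is \emph{forward stable} if there is a $C$ for which this holds at every precision.
\end{definition}

\subsection{Elementary functions}
Let $\ord$ denote the order of a Laurent series in $t$, with $\ord0=\infty$. Let $\E$ be the smallest field of convergent real Laurent series that contains $\R(t)$ and contains
\[
e^h,\quad\log(1+h),\quad\sin h,\quad\arctan h
\]
whenever $h\in\E$ and $\ord h\ge1$.

\begin{definition}\label{def:elem}
A function $f\not\equiv0$, analytic near $J$, is \emph{elementary on $J$} if for every $c\in J$, and every side of $c$ that lies in $J$, there is an integer $q\ge1$ such that the germ $g(t)=f(c\pm t^q)$, $t\to0^+$, belongs to $\E$.
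\end{definition}

This covers every analytic function that is written with arithmetic operations, radicals, $\exp$, $\log$, $\sin$ and $\arctan$, provided that at each point the arguments of $\exp$ and $\sin$ have finite one-sided limits and those of $\log$ have finite nonzero ones. Removable singularities, as in $(1+x)^{1/x}$, are allowed.

\section{A test for the existence of stable formulas}

\subsection{Expansions}
Let $D$ be a derivation from $\E$ to a field containing $\E$, and assume that $D$ vanishes on $\R(t)$. It need not obey the chain rule for transcendental functions. We measure the failure by
\begin{equation}\label{eq:theta}
\theta_D(a)=e^{-a}D(e^a)-Da,\qquad \theta_D(ia)=\cos a\,D(\sin a)-\sin a\,D(\cos a)-Da,
\end{equation}
for $a\in\E$ of positive order. Both expressions are additive in $a$, and hence $\Q$-linear. They give
\begin{equation}\label{eq:rules}
\begin{aligned}
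D e^a&=e^a(Da+\theta_D(a)), & D\log a&=\frac{Da}{a}-\theta_D(\log a),\\
D\sin a&=\cos a\,(Da+\theta_D(ia)), & D\arctan a&=\frac{Da}{1+a^2}-\theta_D(i\arctan a),\\
D\cos a&=-\sin a\,(Da+\theta_D(ia)),
\end{aligned}
\end{equation}
where the argument of the logarithm has constant term $1$. Applying these rules to an expression for $g\in\E$, we obtain an identity
\begin{equation}\label{eq:exp}
Dg=\sum_{j}\gamma_j\,\theta_D(b_j)\qquad\text{for all such }D.
\end{equation}
The sum is finite, $\gamma_j\in\E$, and each $b_j\in\E\cup i\E$ has positive order. We call \eqref{eq:exp} an \emph{expansion} of $g$. The coefficient $\gamma_j$ is the sensitivity of $g$ to an error in the exponent $b_j$.

An expansion is \emph{reduced} if the $\gamma_j$ and $b_j$ are nonzero and the leading terms of the $b_j$ are linearly independent over $\Q$. Every expansion can be reduced. Indeed, a dependence among the leading terms gives one among some $b_j$ of the same order that are all real or all imaginary. Replace one of them by the corresponding combination, which vanishes or has higher order, adjust the coefficients, and drop zero terms. The process stops because a finite dimensional $\Q$-space of series contains only finitely many orders.

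\subsection{The criterion}
Let $g(t)=f(c\pm t^q)$ be as in Definition \ref{def:elem}. Denote by $m$ the order in $t$ of $\mu(f,x)|f(x)|=|f(x)|+|xf'(x)|$ at $x=c\pm t^q$. Thus $m=\ord g-q$ if $c\ne0$ and $f(c)=0$, and $m=\ord g$ otherwise. The main result is the following; all proofs are in Section \ref{sec:proofs}.

\begin{theorem}\label{thm:main}
Let $f$ be elementary on the compact interval $J$, and let $k\ge1$. For each $c\in J$ and each side of $c$ in $J$, choose any $q$ as in Definition \ref{def:elem} and any reduced expansion of $g$. The following are equivalent.
\begin{enumerate}
\item[(a)] $f$ has a forward stable formula on $J$ over $\Lib_k$.
\item[(b)] There are a finite subset of $\Lib_k$, constants $C,N$ and a sequence of precisions $u\to0$ with this property: for each $u$ in the sequence, some formula of size at most $N$ over that subset is $C$-accurate at precision $u$ when only ideal runs are considered. The formula and its constants may depend on $u$.
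\item[(c)] At each $c$ and on each side,
\begin{equation}\label{eq:test}
\ord\gamma_j+k\ord b_j\ge m\qquad\text{for all }j.
\end{equation}
\end{enumerate}
\end{theorem}

The \emph{depth} of $f$ on $J$ is the least $k\ge1$ for which these conditions hold.

\begin{corollary}\label{cor:depth}
Every function that is elementary on a compact interval has finite depth. It has a forward stable formula over the standard library if and only if its depth is $1$.
\end{corollary}

\begin{corollary}\label{cor:library}
Add to the standard library finitely many functions, each of them elementary on a compact interval. Then, for all large $k$, the function $E_k$ has no forward stable formula on $[-\frac12,\frac12]$ over the enlarged library. It does not even have formulas of bounded size in the sense of (b).
\end{corollary}

\section{Some functions with stable formulas}
Suppose that all the subexpressions of $f$ are analytic at $c$, with no vanishing denominators or radicands, and that $f(c)\ne0$. Then the $\gamma_j$ are power series and $m=0$, so \eqref{eq:test} holds with $k=1$. Hence only the zeros of $f$ and the singular points of its expression need to be examined.

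Table \ref{tab:yes} lists some functions of depth $1$. The interval is $[-\frac12,\frac12]$ and the relevant point is $c=0$, except in the last row, where they are $[\frac12,\frac32]$ and $c=1$. We take $q=1$ and write the series in terms of $x$.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|}
\hline
$f(x)$ & Reduced expansion $(\gamma_j;b_j)$ & $m$ & Depth\\ \hline
$(e^x-1)/x$ & $(e^x/x;\ x)$ & 0 & 1\\
$1-\cos x$ & $(\sin x;\ ix)$ & 2 & 1\\
$\tan x-\sin x$ & $(\sec^2x-\cos x;\ ix)$ & 3 & 1\\
$\cosh x-\cos x$ & $(\sinh x;\ x)$, $(\sin x;\ ix)$ & 2 & 1\\
$x-1-\log x$ & $(1;\ \log x)$ & 1 & 1\\ \hline
\end{tabular}
\caption{Some functions with a forward stable formula over the standard library.}
\label{tab:yes}
\end{table}

\section{Some functions without stable formulas}
Table \ref{tab:no} lists some functions of greater depth on $[-\frac12,\frac12]$. Their condition numbers are bounded on this interval, so the obstruction is not one of conditioning. Note that $x-\log(1+x)$ has depth $2$, while its translate in Table \ref{tab:yes} has depth $1$. The translate is ill conditioned at its zero, and a larger error is tolerated there.

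\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|}
\hline
$f(x)$ & Reduced expansion $(\gamma_j;b_j)$ & $m$ & Depth\\ \hline
$e^x-1-x$ & $(e^x;\ x)$ & 2 & 2\\
$(e^x-1-x)/x^2$ & $(e^x/x^2;\ x)$ & 0 & 2\\
$x-\log(1+x)$ & $(1;\ \log(1+x))$ & 2 & 2\\
$(1+x)^{1/x}-e$ & see the text & 1 & 2\\
$x-\sin x$ & $(-\cos x;\ ix)$ & 3 & 3\\
$\coth x-1/x$ & $(-1/\sinh^2x;\ x)$ & 1 & 3\\
$1-\cos x\cosh x$ & $(\sin x\cosh x;\ ix)$, $(-\cos x\sinh x;\ x)$ & 4 & 3\\
$E_k(x)$, $k\ge2$ & $(e^x;\ x)$ & $k$ & $k$\\ \hline
\end{tabular}
\caption{Some functions with no forward stable formula over the standard library.}
\label{tab:no}
\end{table}

The fourth row requires a reduction. Put $l=\log(1+x)$, $h=l/x-1$ and $G=(1+x)^{1/x}=e\cdot e^h$. Then $DG=G\,\theta_D(h)-(G/x)\theta_D(l)$, and the leading terms $-x/2$ of $h$ and $x$ of $l$ are dependent. With $b=h+l/2=x^2/12+\cdots$ we get the reduced expansion
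\[
DG=-G\left(\frac1x+\frac12\right)\theta_D(l)+G\,\theta_D(b).
\]
The test reads $-1+k\ge1$ and $2k\ge1$, so the depth is $2$.

The other customary routines do not help. These include $e^z-1$, $\log(1+z)$, the hyperbolic functions, the inverse trigonometric and hyperbolic functions, and $\cos$ and $\tan$ on bounded intervals. In ideal runs, the textbook identities give all of them from $\Lib_1$ with relative error $O(u)$. For instance, $\cos z=\sin(z+\pi/2)$, and $\operatorname{arsinh}z=\log\big(1+z+z^2/(1+\sqrt{1+z^2})\big)$ for $z\ge0$. So a formula that used them would yield (b) with $k=1$. For the same reason, fused operations and extra precision in the arithmetic do not help.

\section{Proofs of the main results}\label{sec:proofs}
Clearly (a) implies (b). We prove that (c) implies (a) in Sections \ref{sec:coh}--\ref{sec:glue}, and that (b) implies (c) in Sections \ref{sec:generic}--\ref{sec:lower}.

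\subsection{Making rounding errors coherent}\label{sec:coh}
By a \emph{program} we mean a formula without branching whose input $t$ is read exactly and whose nodes have exact values in $\E$. It never divides by the zero series. It calls $\log$ only at series with constant term $1$, and $\exp,\sin,\arctan,E_k,T_k$ only at series of positive order. Every element of $\E$ is the exact value of some program. For Laurent series, $v=O(w)$ means $\ord v\ge\ord w$.

Single out one rounding error of a program. For a node with exact value $v$, let $\dot v\in\E$ be the derivative of its computed value with respect to that error, taken where all errors vanish. If the node applies an operation $\phi$ to nodes $v_1,v_2$, then
\[
\dot v=\partial_1\phi\,\dot v_1+\partial_2\phi\,\dot v_2+O(v).
\]

\begin{lemma}\label{lem:coh}
Given finitely many elements of $\E$, there is a program that computes all of them and has the following property. For each of its rounding errors there is a derivation $D:\E\to\E$, vanishing on $\R(t)$, such that $\dot h=Dh+O(h)$ for all the given elements $h$.
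\end{lemma}

\begin{proof}
Zero is an exact constant, and multiplication by a power of $t$ preserves the property. So we may assume that all the elements have order $0$. Let $y=(y_1,\dots,y_r)$ be a maximal subfamily that is algebraically independent over $\R(t)$. For each given $h$ choose $Q\in\R[t,U_1,\dots,U_r,V]$ such that
\[
Q(t,y,h)=0,\qquad \sigma:=Q_V(t,y,h)\neq0 .
\]
Let $M\ge1$ be at least the order of every such $\sigma$. Write $y=P+t^Mz$ and $h=R+t^Mw$, where $R$ and the entries of $P$ are polynomials in $t$, and $w$ and the entries of $z$ are power series in $\E$. The polynomial
\[
\widetilde Q(t,U,V)=Q(t,P+t^MU,R+t^MV)
\]
is divisible by $t^M$, because $Q(t,P,R)\equiv Q(t,y,h)=0$ modulo $t^M$.

Compute $z$ once, by any program. For each $h$, compute $w$ and $\sigma$ by any programs, and then compute $h$ as
\[
(R+t^Mw)-\widetilde Q(t,z,w)/\sigma,
\]
evaluating $R$ and $\widetilde Q$ as sums of monomials. All monomials and partial sums of $\widetilde Q(t,z,w)$ are $O(t^M)$, and its exact value is $0$. Therefore
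\begin{align*}
\dot h&=t^M\dot w+O(1)-\frac1\sigma\Big(\sum_jQ_{U_j}(t,y,h)\,t^M\dot z_j+\sigma t^M\dot w+O(t^M)\Big)\\
&=-\frac1\sigma\sum_jQ_{U_j}(t,y,h)\,t^M\dot z_j+O(1).
\end{align*}
As the $y_j$ are algebraically independent, there is a derivation $D$ of $\E$ over $\R(t)$ with $Dy_j=t^M\dot z_j$. Applying $D$ to $Q(t,y,h)=0$ shows that the last line is $Dh+O(1)$.
\end{proof}

\subsection{A formula near one point}
\begin{proposition}\label{prop:local}
Let $g\in\E$ have the expansion \eqref{eq:exp}. Let $m\le\ord g$ be an integer satisfying \eqref{eq:test}. There are a formula over $\Lib_k$ and constants $t_0,u_0,C>0$ such that, for $0<t\le t_0$ and $u\le u_0$, every $u$-run on the exact input $t$ returns a value within $Cut^m$ of $g(t)$.
\end{proposition}

\begin{proof}
\emph{First order errors.} If $b_j$ is real, put $s_j=b_j$, $\ell_j=E_k$ and $\beta_j=e^{s_j}$. Otherwise put $s_j=b_j/i$, $\ell_j=T_k$ and $\beta_j=\cos s_j-\sin s_j$. In both cases $\ord\beta_j=0$, and by \eqref{eq:rules} the series $v_j=\ell_j(s_j)$ satisfies
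\[
Dv_j-\ell_j'(s_j)Ds_j=\beta_j\theta_D(b_j).
\]
Compute $g$ and all the $s_j,v_j$ by Lemma \ref{lem:coh}. Then call the library to form the residuals $\rho_j=v_j-\ell_j(s_j)$, whose exact values are $0$. Since $v_j$ and $s_j\ell_j'(s_j)$ are $O(s_j^k)$, we have
\[
\dot\rho_j=\beta_j\theta_D(b_j)+O(s_j^k).
\]
Finally compute
\[
y=g-\sum_j(\gamma_j/\beta_j)\rho_j,
\]
obtaining the coefficients by any programs. The exact value of $y$ is $g$. For each rounding error, \eqref{eq:exp} and \eqref{eq:test} give
\[
\dot y=Dg+O(g)-\sum_j\gamma_j\theta_D(b_j)+\sum_jO(\gamma_js_j^k)=O(t^m).
\]

\emph{Second order errors.} There are integers $L_0,L\ge0$ such that, for small $t$ and errors of size at most $t^L$, the program is defined, and all nodes and their first and second derivatives with respect to the errors are bounded by $t^{-L_0}$. This follows by induction on the nodes. If it holds for the earlier nodes, then by enlarging $L$ we make them differ from their exact values by as high a power of $t$ as we wish. So a divisor stays within a factor $2$ of its exact value, and the argument of a call tends to $0$, or to $1$ in the case of $\log$. The claim then holds for the next node, with a larger $L_0$.

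Enlarge $L$ so that $L\ge L_0+m$. By Taylor's formula,
\begin{equation}\label{eq:smallu}
|y-g(t)|=O(ut^m+u^2t^{-L_0})=O(ut^m)\qquad\text{if }u\le t^L.
\end{equation}

\emph{Removing the condition on $u$.} Precede every division and call by tests that keep the operands safely inside the domain, and set $y=0$ if a test fails. For small $t$ this does not happen when $u\le t^L$. Let $G$ be a truncation of the Laurent series $g$ such that $|g-G|\le t^{m+L}$ for small $t$. The formula returns the median of the three computed numbers
\[
G-t^{m+L},\qquad y,\qquad G+t^{m+L}.
\]
The outer two are computed with error $O(ut^m)$, because all their terms are $O(t^m)$. If $u\le t^L$, the result follows from \eqref{eq:smallu}, since the median is $1$-Lipschitz in the maximum norm and equals $g(t)$ for the exact values. If $u>t^L$, both outer numbers are within $2t^{m+L}+O(ut^m)=O(ut^m)$ of $g(t)$, and hence so is the median, whatever $y$ is.
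\end{proof}

\subsection{Proof that (c) implies (a)}\label{sec:glue}
For each $c\in J$, Proposition \ref{prop:local} gives formulas on the sides of $c$ that lie in $J$. Choose $r_c>0$ such that they are valid for $t^q\le2r_c$, and such that $r_c<|c|/4$ if $c\ne0$. Finitely many of the intervals $|x-c|<r_c$ cover $J$.

On input $x$, compute the differences $\xi\approx x-c$ for these centers, and select one with $|\xi|<\frac32r_c$. For small $u$ there is always one. If $\xi=0$, or if $c$ is an endpoint and $\xi$ points out of $J$, return $f(c)$ and put $\tilde x=c$. Otherwise compute $t\approx|\xi|^{1/q}$, run the local formula for the side given by the sign of $\xi$, and put $\tilde x=c\pm t^q$ with the computed $t$. In all cases $\dist(x,\tilde x)=O(u)$, and the output differs from $f(\tilde x)$ by $O\big(u\mu(f,\tilde x)|f(\tilde x)|\big)$.

It remains to pass from $\tilde x$ to $x$, which is the usual amenability estimate. Near $J$, the number $\mu(f,x)$ is comparable to $1+\sum|x-a|^{-1}$, where $a$ runs over the nonzero zeros of $f$ in $J$. So if $u\mu(f,x)$ is below a suitable constant, then $\mu(f,\cdot)=O(\mu(f,x))$ between $x$ and $\tilde x$. Integrating $f'/f$ gives $\dist(f(\tilde x),f(x))=O(u\mu(f,x))$. The formula is therefore forward stable. \qed

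\subsection{Errors in general position}\label{sec:generic}
Assume (b), and fix $c$, a side, $q$ and $g$. There are finitely many trees of size at most $N$ over a finite library if the values of the constants are ignored. Hence one tree works for arbitrarily small $u$, with a vector of constants $p$ that depends on $u$. Let $F(p,x,\delta)$ be the output of the ideal run in which the library calls have errors $\delta=(\delta_1,\dots,\delta_n)$.

The function $F$ is definable in $\R_{\mathrm{an},\exp}$, the real field with $\exp$ and the restricted analytic functions. This structure is o-minimal \cite{DMM94}. We use the standard consequence that, in a definable family of functions of one variable, the number of intervals of continuity and monotonicity is uniformly bounded.

\begin{lemma}\label{lem:generic}
There are $t_0,C_1>0$ with the following property. Suppose that the constants $p$ work at precision $u$, that $0<t<t_0$ and $C_1u<t^q$, and let $x=c\pm t^q$. Then there is $\delta\in(-u,u)^n$ such that the run follows the same path for all errors near $\delta$, and
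\[
|F(p,x,\delta)-g(t)|\le C_1ut^m,\qquad\Big|\frac{\partial F}{\partial\delta_j}(p,x,\delta)\Big|\le C_1t^m\quad\text{for all }j.
\]
\end{lemma}

\begin{proof}
Since $\mu(f,x)=O(t^{-q})$, the accuracy hypothesis applies, and $|F-g(t)|=O(ut^m)$ on the whole cube $(-u,u)^n$. The paths divide the cube into finitely many definable sets. Almost every point is interior to one of them, and there $F$ is a composition of analytic functions. On a segment parallel to the $j$th axis, $F$ has a bounded number of intervals of monotonicity, so the integral of $|\partial F/\partial\delta_j|$ along it is $O(ut^m)$. By Fubini's theorem, the mean of $\sum_j|\partial F/\partial\delta_j|$ over the cube is $O(t^m)$. All the constants are independent of $p$, $t$ and $u$.
\end{proof}

\subsection{Derivations of transseries}
The idea of the lower bound is to perturb the exponential function in a way that respects its group law. By Ax's theorem, no algebraic relation can detect such a perturbation. To do this for constants that depend on $u$, we work in the field $\T$ of transseries, where $u$ can be taken infinitesimal. We recall the facts that we need from \cite{DMM97,DMM01}.

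Let $W$ be an infinitely large variable. Let $K_0$ be the ordered field of real series $\sum c_rW^r$ with real exponents and reverse well ordered support. Let $A_0$ and $B_0$ consist of the series with all exponents $r>0$ and $r\le0$, respectively. Inductively, $K_{n+1}$ is the ordered field of series
\[
\sum_{a\in A_n}f_ae^a,\qquad f_a\in K_n,
\]
with reverse well ordered support, where $e^a$ exceeds every element of $K_n$ if $a>0$. The subspaces $A_{n+1}$ and $B_{n+1}$ are defined by the conditions $a>0$ and $a\le0$. Then $K_n=A_n\oplus B_n$ and $\exp(B_n)\subseteq K_n$. The elements of $K=\bigcup K_n$ are the \emph{log-free series in $W$}.

Log-free series in $e^W$ are log-free series in $W$. This inclusion acts term by term and sends $K_n$ into $K_{n+1}$ and $A_n$ into $A_{n+1}$. The field $\T$ is the increasing union of the fields of log-free series in $X,\log X,\log\log X,\dots$ Restricted analytic functions are defined by Taylor expansion, and they preserve each $K_n$. With them, $\T$ is an elementary extension of $\R_{\mathrm{an},\exp}$. Termwise differentiation $\partial=d/dX$ is a derivation of $\T$ with field of constants $\R$, and it obeys the chain rule for $\exp$, $\sin$ and $\cos$.

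In $\T$, the notation $v=O(w)$ means that $|v|\le C|w|$ for some real $C$, and $v=o(w)$ means that this holds for every real $C>0$. An element is \emph{finite} if it is $O(1)$. For a derivation $D$ of $K$, formula \eqref{eq:theta} defines $\theta_D(a)$ for all $a\in K$ and $\theta_D(ia)$ for finite $a$. The rules \eqref{eq:rules} remain valid whenever their terms lie in $K$.

Fix $\nu\ge0$, let $1/t$ be the $\nu$-fold exponential of $W$, and let $Z=e^{1/t}$. Thus $1/t\in A_\nu$. Put $A=A_\nu+A_{\nu+1}+\cdots$, and let $\n$ be the set of elements of $K$ that are smaller in modulus than every positive element of $K_\nu$.

\begin{lemma}\label{lem:der}
Let $S$ be a finite set consisting of elements of $K$ and of elements $ia$ with $a\in K$ finite. Let $\tau\in K_\nu$, and let $\lambda:K[i]\to\Q$ be $\Q$-linear and vanish on $\C$, $A$, $\n$ and $i\n$. There is a derivation $D$ of $K$ such that:
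\begin{enumerate}
\item $D$ vanishes on $\R(t)$ and on the log-free series in $Z$;
\item $D\n\subseteq\n$;
\item $\theta_D(b)=\lambda(b)\tau$ for all $b\in S$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Extension from $K_\nu$.} Any derivation $D$ of $K_\nu$ that vanishes on $\R(t)$ extends to $K$, one level at a time, by
\begin{equation}\label{eq:extend}
D\sum f_ae^a=\sum(Df_a+f_aDa)e^a.
\end{equation}
This is a derivation because each coefficient of a product is a finite sum. It vanishes on the series $\sum c_rZ^r=\sum c_re^{r/t}$, as $D(r/t)=0$. By induction on the level, it vanishes on all log-free series in $Z$. This gives item 1.

For $n\ge\nu$, an element of $\n\cap K_{n+1}$ has the form $v=f_0+\eta$, where $f_0\in\n\cap K_n$ and $\eta$ involves only monomials $e^a$ with $a<0$. Since $\n\cap K_\nu=0$, item 2 follows by induction from \eqref{eq:extend}. The same induction shows that
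\begin{equation}\label{eq:chain}
D(P(v))=P'(v)Dv\qquad\text{for }v\in\n\text{ and every real power series }P.
\end{equation}
Indeed, $P(v)=\sum_jP^{(j)}(f_0)\eta^j/j!$, and each monomial $e^a$ occurs in finitely many terms. So we may apply $D$ term by term and use the induction hypothesis for each $P^{(j)}(f_0)$.

Every $v\in K$ can be written as $v_++v_0+v_-$, with $v_+\in A$, $v_0\in B_\nu$ and $v_-\in\n$. If $v$ is finite, then $v_+=0$. By \eqref{eq:extend} we have $\theta_D(v_+)=0$, and by \eqref{eq:chain} we have $\theta_D(v_-)=\theta_D(iv_-)=0$. Hence both $\theta_D$ and $\lambda$ depend only on $v_0$, and we may assume that $S\subseteq B_\nu\cup iB_\nu$. Both are $\Q$-linear and vanish on constants, so we may also assume that the elements $b_1,\dots,b_s$ of $S$ are linearly independent over $\Q$ modulo $\C$.

\emph{Choice of $D$ on $K_\nu$.} Replacing $D$ by $d$ in \eqref{eq:theta}, we attach to each $b_j$ a K\"ahler differential of $K_\nu$ over $\R$. It suffices to show that these differentials and $dt$ are linearly independent over $K_\nu$, for then a derivation can take any prescribed values on them. Their images in $\Omega_{\T[i]/\C}$ are $dt$ and nonzero constant multiples of
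\[
\omega_j=\frac{dz_j}{z_j}-db_j,\qquad z_j=e^{b_j},
\]
where $e^{ia}=\cos a+i\sin a$. The derivation $\partial$ annihilates the $\omega_j$ but not $dt$, so it is enough to prove that the $\omega_j$ are independent.

This is Ax's argument \cite{Ax}, which we recall. Take a shortest relation $\sum c_j\omega_j=0$, with one coefficient equal to $1$. The Lie derivative along $\partial$ sends $\omega_j$ to $d(\partial z_j/z_j-\partial b_j)=0$. Thus $\sum(\partial c_j)\omega_j=0$, and minimality gives $c_j\in\C$. Write $c_j=\sum_ln_{jl}\zeta_l$, with integers $n_{jl}$ and with $\zeta_l\in\C$ independent over $\Q$. Then
\[
\sum_l\zeta_l\frac{dw_l}{w_l}=d\Big(\sum_jc_jb_j\Big),\qquad w_l=\prod_jz_j^{n_{jl}}.
\]
In a field extension of $\C$, a relation of this form with $\Q$-independent constants $\zeta_l$ forces every $w_l$ to lie in $\C$ \cite[Proposition 4]{Ros}. Hence $\partial\sum_jn_{jl}b_j=\partial w_l/w_l=0$. By the independence of the $b_j$ modulo $\C$, all the $n_{jl}$ vanish, which is a contradiction.
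\end{proof}

\subsection{Proof that (b) implies (c)}\label{sec:lower}
We keep the notation of Section \ref{sec:generic} and fix a reduced expansion \eqref{eq:exp} of $g$. It suffices to prove \eqref{eq:test} for $j=1$.

\emph{A run in $\T$.} That suitable constants $p$ exist for arbitrarily small $u$ is a first order statement, and so is Lemma \ref{lem:generic}. Both therefore hold in $\T$. Choose in $\T$ a positive infinitesimal $u$ and constants $p$ that work at precision $u$. They are log-free series in some iterated logarithm $Z$ of $X$. In particular, $u<Z^{-\alpha}$ for some real $\alpha>0$. Put $t=1/\log Z$. Then $t<t_0$ and $C_1u<t^q$, so Lemma \ref{lem:generic} provides errors $\delta_j\in\T$. Consider the run with these errors on $x=c\pm t^q$, and let $y$ be its output.

To each call in this run, with argument $a$, we attach one or two \emph{exponents}:
\begin{itemize}
\item $a$, for $\exp$ and $E_k$;
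\item $ia$, for $\sin$ and $T_k$;
\item $\log a$, for $\log$;
\item $\log a$ and $\alpha\log a$, for the power $z^\alpha$;
\item $i\arctan a$, for $\arctan$.
\end{itemize}
Each imaginary exponent is $i$ times a finite element. Choose $\nu$ so large that the $\delta_j$, the values of the nodes and the real and imaginary parts of the exponents are log-free series in $W$, the $\nu$-fold logarithm of $1/t$. We are now in the setting of Lemma \ref{lem:der}. Evaluation at $t$ embeds $\E$ in $K_\nu$. Moreover, $u$, the $\delta_j$ and $y-g(t)$ all lie in $\n$.

\emph{The perturbation.} Let $r=\ord b_1$. There is a $\Q$-linear map $\lambda:K[i]\to\Q$ with $\lambda(b_1)=1$ that vanishes on $\C$, on $A$, on the $b_j$ with $j\ne1$, and on all elements that are $o(t^r)$. Otherwise we could write
\[
b_1-\sum_{j\ne1}q_jb_j=\zeta+a+o(t^r),\qquad q_j\in\Q,\quad\zeta\in\C,\quad a\in A.
\]
The left side is infinitesimal, so $a=0$ and $\zeta=0$. But the left side has order at most $r$, because the leading terms of the $b_j$ are independent. This is a contradiction.

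Apply Lemma \ref{lem:der} with $\tau=t^{kr}$, taking for $S$ the $b_j$ and the exponents of the run. The resulting derivation satisfies $Dx=0$ and $Dp=0$, and by \eqref{eq:exp},
\begin{equation}\label{eq:Dg}
Dg=\gamma_1t^{kr}.
\end{equation}
If $v\in S$ and $\lambda(v)\ne0$, then $t^r=O(v-\zeta)$ for every $\zeta\in\C$. Consequently
\begin{equation}\label{eq:bound}
\theta_D(v)=O\big(\min(1,|v-\zeta|^k)\big)\qquad\text{for all }v\in S,\ \zeta\in\C.
\end{equation}

\emph{The perturbation is within the tolerance of the library.} For a call of $\ell$ at $a$, put $\Delta=D(\ell(a))-\ell'(a)Da$. By \eqref{eq:rules}, its value is as follows.
\[
\begin{array}{c|c}
\ell&\Delta\\ \hline
\exp,\ E_k&e^a\,\theta_D(a)\\
\log&-\theta_D(\log a)\\
z^\alpha&a^\alpha\big(\theta_D(\alpha\log a)-\alpha\,\theta_D(\log a)\big)\\
\sin&\cos a\;\theta_D(ia)\\
T_k&(\cos a-\sin a)\,\theta_D(ia)\\
\arctan&-\theta_D(i\arctan a)
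\end{array}
\]
In every case \eqref{eq:bound} gives $\Delta=O(\ell(a))$. For the sine we take for $\zeta/i$ a multiple of $\pi$ nearest to $a$, which is a real number because $a$ is finite. In the other cases we take $\zeta=0$, recalling that $k\ge1$ and that $|E_k(a)|$ and $|T_k(a)|$ are comparable to $|a|^k$.

If this is the $j$th call, its computed value therefore satisfies
\[
D\big(\ell(a)(1+\delta_j)\big)=(1+\delta_j)\ell'(a)Da+\eta_j\ell(a),\qquad\eta_j=O(1).
\]
Here $\eta_j=(1+\delta_j)\Delta/\ell(a)+D\delta_j$, with $D\delta_j\in\n$. If $\ell(a)=0$, then $\Delta=0$ and we take $\eta_j=0$. We also put $\eta_j=0$ for the calls that are not on the path.

\emph{Conclusion.} The arithmetic is exact, and $D$ vanishes on the input and the constants. Hence the images of the nodes under $D$ obey the same recursion as their derivatives with respect to $\delta$ in the direction $\eta$. By Lemma \ref{lem:generic},
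\[
Dy=\sum_j\eta_j\frac{\partial F}{\partial\delta_j}(p,x,\delta)=O(t^m).
\]
Since $y-g\in\n$, also $Dy-Dg\in\n$, and so $Dg=O(t^m)$. Comparing with \eqref{eq:Dg} gives $\ord\gamma_1+kr\ge m$. This completes the proof of Theorem \ref{thm:main}. \qed

\subsection{Proof of Corollary \ref{cor:depth}}
At each $c$, the inequalities \eqref{eq:test} hold for some $k=k_c$, since $\ord b_j\ge1$. The construction of Section \ref{sec:glue} uses only finitely many centers. It gives a forward stable formula over the union of the corresponding libraries $\Lib_{k_c}$, and these can all be simulated over the one with the largest index. So the depth is finite.

For the second claim, it suffices to compute $E_1$ and $T_1$ over $\Lib$ with relative error $O(u)$. We have $T_1(z)=\sin z-2\sin^2(z/2)$, with no severe cancellation for $|z|\le\frac12$. For $E_1$ we use Kahan's formula. Let $y$ be the computed value of $e^z$, and return $z$ if $y=1$, and $z(y-1)/\log y$ otherwise. Then $y=e^{z'}$ with $z'-z=O(u)$. The function $(e^z-1)/z$ is smooth and positive, so its values at $z$ and $z'$ differ by a relative amount $O(u)$. \qed

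\subsection{Proof of Corollary \ref{cor:library}}
Let $\ell$ be one of the added functions. Repeat the construction of Section \ref{sec:glue} for $\ell$, using Proposition \ref{prop:local} with $m=\ord g$ and a large enough index at each center. In an ideal run the difference $\xi=x-c$ is exact, and the root $t$ has relative error at most $u$. This changes the Laurent series $g(t)$ by a relative amount $O(u)$. So in ideal runs the formula returns $\ell(x)$ with relative error $O(u)$, even near the zeros of $\ell$.

As there are finitely many added functions and centers, a single library $\Lib_{k_0}$ serves for all of them. Substitute these formulas for the calls. Any family of accurate formulas of bounded size for $E_k$ over the enlarged library then gives one over $\Lib_{k_0}$, after a change of $u$, $C$ and $N$ by constant factors. By Theorem \ref{thm:main}, the depth of $E_k$ would be at most $k_0$. But that depth is $k$, so this is impossible for $k>k_0$. \qed

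\end{document}
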